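# On the Cost of Convexity in Inference for the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hinge loss can be smoothed by convolution, which preserves convexity, or by the device of Horowitz, which does not. Existing bounds suggest that convolution permits inference with more explanatory variables. The paper shows that the ordering is the reverse. For designs whose quadratic forms concentrate, fitting $p$ coefficients to $n$ observations itself smooths the loss, by a kernel with variance of order $p/n$. Convolution adds to this variance, and Wald inference breaks down at $p\asymp n^{1/2}$. Horowitz smoothing subtracts from it. At an explicit, estimable bandwidth the two effects cancel, and inference is valid up to $p=n^{3/4-\gamma}$ for any $\gamma>0$. Both exponents are sharp. For sufficiently smooth designs, a higher-order non-convex loss reaches $p=n^{1-\gamma}$. Neither sparsity nor normality of the features is assumed.

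**Keywords:** support vector machines, Bahadur representation, convolution smoothing, Horowitz smoothing, deconvolution

## 1. Introduction

A confidence statement about a coefficient of the linear support vector machine (SVM) indicates whether the corresponding variable helps to determine the decision boundary. Koo et al. (2008) supplied the normal approximation for fixed $p$, and Chang et al. (2026) weakened its density requirements. For increasing $p$, attention has turned to smoothed losses. Wang et al. (2019) adopted the non-convex smoothing of Horowitz (1998). Rybak et al. (2025) adopted convolution smoothing, following Fernandes et al. (2021) and He et al. (2023). Zhou et al. (2026) treat larger $p$ under sparsity.

Rybak et al. (2025, Section 6) compare the two devices. Their Bahadur remainder is negligible when $p^{7/3}=o(n)$, while that of Wang et al. (2019) requires $p^3\log^2n=o(n)$, and they conclude in favour of convolution. Both conditions are only sufficient. We ask how many variables each estimator actually tolerates.

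The answer is $n^{1/2}$ for convolution and $n^{3/4}$ for Horowitz smoothing. The estimation error blurs every margin by an approximately normal amount, which acts as a second convolution. The Horowitz loss is also a convolution of the hinge loss, but with a signed kernel of negative variance, so it can undo the blur. The bandwidth that does so has the usual order $\sqrt{p/n}$, and only its constant needs to be chosen.

A barrier at $p\asymp\sqrt n$ is familiar from smooth problems (Portnoy, 1988). Lin et al. (2024) show that the jackknife moves it to $n^{2/3}$ for estimating functions with three controlled derivatives, a class that excludes the hinge loss and its smoothings with vanishing bandwidth. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) reach nearly linear dimension for smooth functionals by sample splitting and Taylor corrections. The estimators here minimise a single empirical loss.

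Several ingredients have precedents. The leave-one-out argument, and two of the three equations in Theorem 6, originate with El Karoui et al. (2013) and El Karoui (2018). Sur and Candès (2019) and Kammoun and Alouini (2020) derive related systems for classification with Gaussian features, and Bellec (2022) estimates their solutions from data. Such systems describe limits in the proportional regime, whereas we need the centre of the estimator to within $o(n^{-1/2})$, for a non-convex loss and a non-Gaussian design. Deconvolved losses are used against measurement error (Stefanski, 1989; Wang et al., 2012), and El Karoui and Purdom (2018) deconvolve leave-one-out residuals. The fixed-dimensional biases of the two devices are compared for quantile regression by Kaplan and Sun (2017) and Fernandes et al. (2021). We have not seen the cancellation between Horowitz smoothing and dimension noted before.

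Section 3 puts the two devices in a common form, and Section 4 locates the centre of any smoothed estimator. Section 5 makes the comparison. Sections 6 and 7 give the higher-order extension and some discussion. Proofs are in the appendices.

## 2. Notation

The observations are independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, and $\mathbb P_n$ denotes their average. Put $d=p+1$, $Z=Y(1,X^T)^T$ and $u(\theta)=1-Z^T\theta$, with coordinates indexed from zero. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letter $v$ denotes a non-random unit vector, and $N$ an independent standard normal variable with distribution function $\Phi$. Positive constants $c,C$ do not depend on $n$ or $p$.

Throughout, $n^\gamma\le p\le n^{1-\gamma}$ for a fixed, arbitrarily small $\gamma>0$, and
$$r\triangleq\sqrt{d/n},\qquad \varepsilon_n\triangleq\sqrt d/n=r/\sqrt n .$$
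An event has overwhelming probability if it fails with probability $O(n^{-q})$ for every $q$. As in Erdős et al. (2013), $A\prec B$, or $A=O_\prec(B)$, means that for every $\eta>0$, $\|A\|\le n^\eta B$ with overwhelming probability. All such bounds are uniform in indices, unit vectors and tuning parameters. They therefore hold simultaneously over any $n^C$ choices of these.

## 3. Two Smoothing Devices

Let $\theta^*$ minimise $L(\theta)=\mathbb E\{u(\theta)\}_+$, and write $u^*=u(\theta^*)$. Define
$$H=\nabla^2L(\theta^*),\qquad V=\mathbb E[ZZ^T\mathbb 1\{u^*>0\}],\qquad \xi_n=H^{-1}\mathbb P_nZ\,\mathbb 1\{u^*>0\}.$$
The vector $\xi_n$ has mean zero and is the leading term of Koo et al. (2008).

For a smooth loss $\rho$ with derivative $\psi$, let $\hat\theta$ minimise $\mathbb P_n\rho(u(\theta))$. Write $\hat u_i=u_i(\hat\theta)$, $\alpha_i=\psi(\hat u_i)$, $\hat H=\mathbb P_nZZ^T\psi'(\hat u)$ and $\hat V=\mathbb P_nZZ^T\alpha^2$. The Wald statistic is
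$$T_v=\frac{\sqrt n\,v^T(\hat\theta-\theta^*)}{(v^T\hat H^{-1}\hat V\hat H^{-1}v)^{1/2}} .$$

Let $K$ be a symmetric density with distribution function $\bar K$ and even moments $\kappa_j$. Convolution smoothing has $\psi(x)=\bar K(x/h)$. Horowitz smoothing has $\rho(x)=x\bar K(x/h)$.

**Lemma 1** *For smooth, rapidly decaying $K$, both devices have $\psi(x)=\bar k(x/h)$, where $\bar k(x)=\int_{-\infty}^xk$ and $k$ is symmetric with integral one. Writing $\mu_j=\int x^jk$,*
$$\begin{aligned}&\text{convolution:}&&k=K,&&\mu_2=\kappa_2,&&\mu_4=\kappa_4;\\ &\text{Horowitz:}&&k=2K+xK',&&\mu_2=-\kappa_2,&&\mu_4=-3\kappa_4 .\end{aligned}$$

This follows by differentiating $\rho$ twice and using $\int x^{j+1}K'=-(j+1)\kappa_j$.

## 4. Theoretical Guarantees

**Assumption 2** *$\|\theta^*\|\le C$ and $H\succeq cI$.*

**Assumption 3** *$\mathbb EZZ^T=I$, and $Z$ is sub-Gaussian with bounded variance proxy. For every $q\ge1$ and every non-random matrix $A$,*
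$$\big(\mathbb E|Z^TAZ-\operatorname{tr}A|^q\big)^{1/q}\le C_q\sqrt d\,\|A\| .$$

The normalisation loses no generality, since the estimators are affine equivariant. The last condition, which Rybak et al. (2025) do not impose, concerns only the marginal law of $X$. By the Hanson–Wright inequality it holds for linear transforms of independent sub-Gaussian variables, whatever the law of $Y$ given $X$. It also holds for finite Gaussian mixtures with common covariance and bounded Mahalanobis separation.

**Assumption 4 (Smoothness of order $m$)** *There are a vector $\zeta$ with $\|\zeta\|\le C$ and $\zeta^T\theta^*=1$, and functions $\Lambda_j(Z)$ with $\mathbb E\Lambda_j^2\le C$, such that*
$$\mathbb E\,\partial_\zeta^jF(Z)=\mathbb E\,\Lambda_jF(Z),\qquad j=1,\dots,m,$$
*for all smooth $F$ whose derivatives grow at most polynomially.*

It suffices that one feature has coefficient bounded away from zero and that its conditional density $f$, given $Y$ and the other features, is smooth with $\mathbb E(f^{(j)}/f)^2\le C$ for $j\le m$.

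**Assumption 5** *$\psi(-\infty)=0$, $\psi(\infty)=1$, and $|\psi^{(j)}(x)|\le Ch^{-j}e^{-|x|/h}$ for $j=1,2,3$, where $r/\log n\le h\le n^{-\gamma}$.*

Monotonicity of $\psi$ is not required. Both devices qualify when $K$ is Gaussian, or smooth and compactly supported. On decreasing $\gamma$ in this assumption if necessary, the range includes every $h\le r\log n$ above the lower limit.

### 4.1 The Effective Kernel

For $\tau=o(h)$, the map $x\mapsto x+\tau\psi(x)$ is increasing, and we define $\psi_\tau$ by
$$\psi_\tau\{x+\tau\psi(x)\}=\psi(x).$$
We also use the statistics
$$q_i=\frac{Z_i^T\hat H^{-1}Z_i}{n},\qquad \hat\tau_i=\frac{q_i}{1-q_i\psi'(\hat u_i)},\qquad \hat\tau=\frac1n\sum_i\hat\tau_i,\qquad \hat s^2=\frac{\hat\tau^2\,\mathbb P_n\alpha^2}{r^2}.$$

**Theorem 6 (Effective kernel)** *Let Assumptions 2–5 hold with $m=2$. With overwhelming probability the empirical loss is strongly convex on a ball of fixed radius about $\theta^*$, and this ball contains its unique global minimiser $\hat\theta$. There are non-random $\bar\theta=\theta^*+O_\prec(h)$, $\tau\asymp r^2$ and $s\prec r$ such that*
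$$v^T(\hat\theta-\bar\theta)=v^T\xi_n+O_\prec(\sqrt{h/n}).\tag{1}$$
*With $U=u(\bar\theta)+sN$, they satisfy*
$$\mathbb E\,Z\psi_\tau(U)=O_\prec(\varepsilon_n),\tag{2}$$
$$\tau\,\mathbb E\psi_\tau'(U)=r^2+O_\prec(\varepsilon_n),\tag{3}$$
$$s^2\,\mathbb E\psi_\tau'(U)=\tau\,\mathbb E\psi_\tau^2(U)+O_\prec(\varepsilon_n).\tag{4}$$
*Moreover, $\hat\tau-\tau\prec\varepsilon_n$, $\hat s^2-s^2\prec\varepsilon_n$ and $\mathbb P_n\alpha-\mathbb E\psi_\tau(U)\prec n^{-1/2}$.*

The errors in (1)–(4) are $o(n^{-1/2})$ for all $p\le n^{1-\gamma}$. The fluctuations are thus classical throughout, and only the centre is in question. By (2), the centre is the convolution-smoothed SVM parameter for the *effective kernel* $\nu$, defined as the convolution of $\psi_\tau'$ with the $N(0,s^2)$ law.

### 4.2 Bahadur Representation

Let $f_0$ be the density of $u^*$ at zero and let $\pi_0=\mathbb P(u^*>0)$. Define
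$$\sigma^2\triangleq\frac{\pi_0}{f_0^2}\,\frac dn,\qquad \Psi(\theta,t)\triangleq\mathbb E[Z\,\mathbb 1\{u(\theta)>t\}],\qquad B_j\triangleq H^{-1}\partial_t^j\Psi(\theta^*,0).$$

**Theorem 7 (Bahadur representation)** *Let Assumptions 2–5 hold with $m=4$, and let $\psi(x)=\bar k(x/h)$ for a fixed symmetric $k$. Then*
$$v^T(\hat\theta-\theta^*)=v^T\xi_n-\frac{r^2}{2f_0}v^T\theta^*+\frac{\mu_2h^2+\sigma^2}{2}\,v^TB_2+O_\prec\big(h^4+\sqrt{h/n}\big).\tag{5}$$

The second term on the right is a change of scale and leaves the decision boundary unaltered. In the third, bandwidth and dimension enter only through $\mu_2h^2+\sigma^2$. Two terms of order $hr^2$ arise in the proof and cancel, which is why the remainder is of fourth order.

## 5. Comparison of the Two Devices

### 5.1 Convolution Smoothing

**Corollary 8** *Consider convolution smoothing under the conditions of Theorem 7. If $nh^4\to0$ and $p^2/n\to0$, then $T_v$ is asymptotically standard normal. If $v^T\theta^*=0$ and $|v^TB_2|\ge c$, both conditions are necessary, and $|T_v|\to\infty$ in probability when $p^2/n\to\infty$.*

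Smaller bandwidths and rougher kernels do not remove the barrier, as the following design shows. Let $Y$ be a uniform sign, let $(W_0,W)\sim N(0,I_{p-1})$, and let $T$ be normal with positive mean, scaled so that $\mathbb E\,T\mathbb 1\{T<1\}=0$. Take these to be independent. Choose a smooth $\chi\ge0$ supported in $[1,2]$ with $\mathbb E\chi(1-T)=\mathbb E(1-T)_+$, and set
$$X=Y\big(T,\;W_0+\chi(1-T)-(1-T),\;W\big).\tag{6}$$
Then $\theta^*=(0,1,0,\dots,0)$, $u^*=1-T$ and $H=f_0I$. The second feature has coefficient zero, and its entry in $B_2$ is one. After standardisation, Assumptions 2–4 hold for every $m$.

**Theorem 9** *In the design (6), let $K$ be any symmetric density with finite variance and let $0\le h\le n^{-\gamma}$, where $h=0$ gives the hinge loss. Any minimiser of the convolution-smoothed loss satisfies*
$$\mathbb P(\hat\theta_2\ge0)\ge\Phi(cp/\sqrt n)-o(1).$$

Since $\theta_2^*=0$, no studentisation of $\hat\theta_2$ has a centred normal limit unless $p^2/n\to0$. The proof exploits the fact that the weights $\alpha_i$ lie in $[0,1]$. The Horowitz weights leave this interval on both sides.

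### 5.2 Horowitz Smoothing

By Lemma 1, the third term in (5) vanishes for Horowitz smoothing at
$$h=\frac1{f_0}\sqrt{\frac{\pi_0\,d}{\kappa_2\,n}} .$$
To estimate this bandwidth, compute $\hat\tau$ and $\hat\pi=\mathbb P_n\alpha$ from a pilot fit with $h=r$. Let $\hat h$ be the multiple of $1/n$ nearest to $\hat\tau(\hat\pi/\kappa_2)^{1/2}/r$, and refit to the same data.

**Theorem 10** *Let Assumptions 2–4 hold with $m=4$, and let the Horowitz loss meet the derivative bounds in Assumption 5. The estimator $\hat\theta$ at bandwidth $\hat h$ satisfies*
$$v^T\Big(\frac{\hat\theta}{1-\hat\tau/2}-\theta^*\Big)=v^T\xi_n+O_\prec\big(r^4+\sqrt{r/n}\big).$$
*If $p\le n^{3/4-\gamma}$, the Wald statistic with this rescaled numerator is asymptotically standard normal for every $v$. When $v^T\theta^*=0$, so is $T_v$ itself.*

Tests that a coefficient is zero, or that a ratio of coefficients takes a given value, therefore use the unpenalised Horowitz estimator with no correction. One bandwidth serves all of them.

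**Proposition 11** *Let Assumptions 2–5 hold with $m=5$ for Horowitz smoothing at a non-random bandwidth, and let $p\ge cn^{3/4}$. Suppose that unit vectors $v_2,v_4$, orthogonal to $\theta^*$, satisfy $|v_2^TB_2|\ge c$, $v_4^TB_2=0$ and $|v_4^TB_4|\ge c$. Then*
$$|v_2^T\bar\theta|+|v_4^T\bar\theta|\ge c'r^4$$
*for large $n$, so $T_{v_2}$ and $T_{v_4}$ are not both asymptotically standard normal.*

For an example, add to (6) a feature $Y\{W_0'+\mu(u^*)\}$. Here $W_0'$ is an independent standard normal variable, and $\mu$ is smooth and compactly supported, with $\mu(x)=-x^3$ near zero and $\mathbb E\mu(u^*)\mathbb 1\{u^*>0\}=0$. The entries of this feature in $\theta^*$, $B_2$ and $B_4$ are $0$, $0$ and $6$.

## 6. Higher-order Extension

Horowitz smoothing cancels the variance of the effective kernel but not its fourth moment. To cancel more moments, take a smooth, compactly supported $k$ with integral one whose convolution with the standard normal law has vanishing moments of orders $1,\dots,m-1$. This prescribes finitely many moments of $k$, so such a kernel exists. Define a loss through
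$$\psi\{x-t\bar k(x/a)\}=\bar k(x/a),\qquad r/\log n\le a\le r\log n,\quad 0\le t\le r^2\log n .\tag{7}$$
Among pairs $(a,t)$ of multiples of $1/n$, select one whose fit minimises $|\hat\tau-t|+|\hat s^2-a^2|$.

**Theorem 12** *Under Assumptions 2–4 with $m\ge3$, the selected estimator satisfies*
$$v^T(\hat\theta-\theta^*)=v^T\xi_n+O_\prec\big(r^m+\sqrt{r/n}\big).$$
*Hence $T_v$ is asymptotically standard normal when $p\le n^{1-1/m-\gamma}$.*

## 7. Discussion

The non-convexity of the Horowitz loss is mild at these bandwidths. By Theorem 6 the empirical loss is strongly convex on a fixed neighbourhood of $\theta^*$, which the ordinary SVM estimator locates.

The results do not conflict with the remainder bound of Rybak et al. (2025), whose leading term is not centred. Nor would the effect appear in their Type 1 error experiments. For equally likely Gaussian classes with common covariance, $B_2$ is parallel to $\theta^*$, so both bias terms in (5) are changes of scale.

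The scope has limits. Assumption 3 excludes classes whose covariances differ substantially in a positive proportion of directions. The Horowitz results need a smoother kernel than the Epanechnikov, and their sharpness is proved only for the bandwidths in Assumption 5. All conclusions are asymptotic, and no numerical study is reported.

## Appendix A. Strong Convexity and Stability

The lemmas here use Assumptions 2–5 with $m\ge2$, and are proved in Appendix C. Let $\Theta$ be a ball about $\theta^*$ of small fixed radius, on which $\zeta^T\theta\ge1/2$. Put $\omega_h(x)=h^{-1}e^{-|x|/h}$. We use $r\prec h$ without comment.

**Lemma 13** *Let $g$ be a product of a bounded number of unit linear forms in $Z$. For $\theta\in\Theta$, $j\le m$ and smooth $\varphi$ of polynomial growth,*
$$\mathbb E\,g\,\varphi^{(j)}(u(\theta))=(-\zeta^T\theta)^{-j}\,\mathbb E\,g_j\,\varphi(u(\theta)),\tag{8}$$
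*where $g_j=g_j(Z)$ does not depend on $\theta$ and $\mathbb E|g_j|^{3/2}\le C$. The map $(\theta,t)\mapsto\mathbb E\,g\mathbb 1\{u(\theta)>t\}$ and its derivatives up to order $m-1$ are bounded and Lipschitz on $\Theta\times\mathbb R$. For integers $q\ge0$,*
$$\mathbb E(v^TZ)^{2q}\omega_h(u(\theta))\le C^{q+1}q!.\tag{9}$$
*Finally, $f_0$, $\pi_0$ and the eigenvalues of $H$ and $V$ lie between $c$ and $C$.*

**Lemma 14** *With overwhelming probability, uniformly over $\Theta$,*
$$\mathbb P_n\omega_h(u(\theta))+\|\mathbb P_nZZ^T\omega_h(u(\theta))\|\le C,\qquad cI\preceq\mathbb P_nZZ^T\psi'(u(\theta))\preceq CI.\tag{10}$$
*The global minimiser is then unique, $\hat\theta-\theta^*\prec h$, and $\|\hat H-H\|+\|\hat V-V\|\prec\sqrt h$. The same holds with one observation omitted.*

From now on, minimisers are taken over $\Theta$, and an inverse Hessian is replaced by $I$ if the eigenvalue bounds in (10) fail for that Hessian. With overwhelming probability this changes nothing. All quantities that we average then have polynomially bounded moments, so $\prec$ bounds pass to expectations and conditional expectations.

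A subscript $(i)$ indicates omission of observation $i$, keeping the divisor $n$. Let $G_i$ be the inverse Hessian of that fit, and let $\delta_i=\hat\theta-\hat\theta_{(i)}$. The quantities in Theorem 6 are
$$\bar\theta=\mathbb E\hat\theta,\qquad \tau=n^{-1}\mathbb E\operatorname{tr}\hat H^{-1},\qquad s^2=\mathbb E\|\hat\theta-\bar\theta\|^2 .$$

**Lemma 15** *Let $S$ and $S_{(i)}$ have polynomially bounded moments, with $S_{(i)}$ a function of the observations other than $Z_i$. If $S-S_{(i)}\prec b(Z_i)$, where $n^{-C}\le b\le n^C$, then*
$$S-\mathbb ES\prec(n\,\mathbb Eb^2)^{1/2}+\|b\|_\infty .$$

**Lemma 16** *We have $\delta_i=\alpha_iG_iZ_i/n+O_\prec(r/n)$. In particular, $\delta_i\prec\varepsilon_n$ and*
$$y^T\delta_i\prec\|y\|/n\tag{11}$$
*whenever $y$ is a function of the other observations and of independent randomness. Furthermore,*
$$u_i(\hat\theta_{(i)})=\hat u_i+\tau\alpha_i+O_\prec(\varepsilon_n),\qquad \hat\tau_i=\tau+O_\prec(\varepsilon_n).\tag{12}$$

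The next lemma takes the place of a Gaussian design. Its use of concentrated quadratic forms is in the spirit of Diaconis and Freedman (1984).

**Lemma 17** *Let $M=\hat\theta-\bar\theta$, and let $Z$ be independent of the sample. Then $v^TM\prec n^{-1/2}$ and $M\prec r$. There is $\Xi(Z)\prec1$ such that, for every $F$ with bounded second and third derivatives,*
$$\big|\mathbb E\{F(Z^TM)\mid Z\}-\mathbb EF(sN)\big|\le\Xi\,\varepsilon_n\big(\|F''\|_\infty+r^2\|F'''\|_\infty\big).$$

**Lemma 18** *Let $g$ be $1$ or $v^TZ$, and suppose $|\varphi|\le C$ and $|\varphi'|\le C\omega_h$. Then*
$$\mathbb E\,g(Z_i)\varphi(\hat u_i+\tau\alpha_i)=\mathbb E\,g(Z)\varphi(U)+O_\prec(\varepsilon_n).$$

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 6

Lemma 14 gives the claims about the minimiser, $\bar\theta$ and $\tau$. Lemma 17 gives $s\prec r$. Since $\tau/h\to0$, the function $\psi_\tau$ obeys the derivative bounds of Assumption 5.

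*Equation (1).* Let $S=v^T(\hat\theta-\xi_n)$. By Lemma 16,
$$n(S-S_{(i)})=\alpha_iv^T(G_i-H^{-1})Z_i+(\alpha_i-\mathbb 1\{u_i^*>0\})\,v^TH^{-1}Z_i+O_\prec(r).$$
The first term is $O_\prec(\sqrt h)$, because $G_i$ is independent of $Z_i$. By (12) and independence of $\hat\theta_{(i)}$ and $Z_i$, we have $\hat u_i-u_i^*\prec h$. Hence Lemma 15 applies with
$$b=n^{-1}\{\sqrt h+\min(1,h/|u^*|)\}.$$
The density of $u^*$ is bounded, so $\mathbb Eb^2\le Ch/n^2$. This proves (1).

*Equation (2).* The first-order condition is $\sum_iZ_i\alpha_i=0$. By exchangeability, $\mathbb E\,v^TZ_i\alpha_i$ is smaller than any power of $1/n$. Now $\alpha_i=\psi_\tau(\hat u_i+\tau\alpha_i)$, so Lemma 18 with $\varphi=\psi_\tau$ gives (2).

*Equation (3).* We have $\sum_iq_i\psi'(\hat u_i)=\operatorname{tr}I=d$. By (12),
$$q_i\psi'(\hat u_i)=\frac{\hat\tau_i\psi'(\hat u_i)}{1+\hat\tau_i\psi'(\hat u_i)}=\tau\psi_\tau'(\hat u_i+\tau\alpha_i)+O_\prec\{\varepsilon_n\omega_h(\hat u_i)\}.$$
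Average over $i$ using (10), take expectations, and apply Lemma 18 with $\varphi=h\psi_\tau'$.

*Equation (4).* The first-order condition also makes $\mathbb E\,\alpha_iZ_i^TM$ negligible. By (12),
$$Z_i^TM=Z_i^T(\hat\theta_{(i)}-\bar\theta)+\tau\alpha_i+O_\prec(\varepsilon_n).$$
As in the first step of the proof of Lemma 18, replace $\alpha_i$ by $\psi_\tau(u_i(\hat\theta_{(i)}))$, then $Z_i$ by an independent $Z$, and then $\hat\theta_{(i)}$ by $\hat\theta$. Together with Lemma 18 for $\psi_\tau^2$, this yields
$$\mathbb EF_Z(Z^TM)+\tau\,\mathbb E\psi_\tau^2(U)\prec\varepsilon_n,\qquad F_Z(x)=x\,\psi_\tau(u(\bar\theta)-x).$$

Fix $\eta>0$. The event $|u(\bar\theta)|\le n^\eta h$ has probability at most $Cn^\eta h$. On it, $\|F_Z''\|_\infty\le Cn^\eta/h$ and $\|F_Z'''\|_\infty\le Cn^\eta/h^2$. By Lemma 17, replacing $Z^TM$ by $sN$ on this event costs $O_\prec(n^{2\eta}\varepsilon_n)$.

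Off this event the factor $\psi_\tau$ is constant, up to an error smaller than any power of $1/n$, because $Z^TM\prec r$ and $sN\prec r$. Both variables have conditional mean zero given $Z$, so the contribution is negligible. Finally, Gaussian integration by parts gives $\mathbb EF_Z(sN)=-s^2\mathbb E\psi_\tau'(U)$, which proves (4).

*The statistics.* The bound for $\hat\tau$ is (12). For $S=\mathbb P_n\alpha^j$ with $j=1,2$, Taylor expansion and (10) give
$$S-S_{(i)}=y^T\delta_i+O_\prec(n^{-1}+\varepsilon_n^2/h),$$
where $\|y\|\le C$ and $y$ does not involve $Z_i$. By (11) and Lemmas 15 and 18, $S=\mathbb E\psi_\tau^j(U)+O_\prec(n^{-1/2})$. Equations (3) and (4) imply $s^2r^2=\tau^2\mathbb E\psi_\tau^2(U)+O_\prec(r^2\varepsilon_n)$, and the bound for $\hat s^2$ follows. ■

### B.2 Proof of Theorem 7 and Corollary 8

The signed measure $\psi_\tau'(x)dx$ is the image of $k(x)dx$ under $x\mapsto hx+\tau\bar k(x)$. Since $\bar k-1/2$ is odd, $\nu$ is symmetric about $\tau/2$. Its variance is
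$$\mathcal V=\mu_2h^2+c_k\tau h+\tau^2/12+s^2,\qquad c_k=2\int x\,\bar k(x)k(x)\,dx,\tag{13}$$
and $\int|t|^j|\nu|(dt)\prec h^j$.

Equation (2) states that $\int\Psi(\bar\theta,t)\nu(dt)\prec\varepsilon_n$. Put $\vartheta=\bar\theta/(1-\tau/2)$ and $\Delta=\vartheta-\theta^*$. Directly from the definition of $\Psi$,
$$\Psi(\bar\theta,t)=\Psi\Big(\vartheta,\frac{t-\tau/2}{1-\tau/2}\Big).$$
Let $m_j$ be the $j$th moment of the second argument under $\nu$. The odd moments vanish, so Lemma 13 gives
$$\Psi(\vartheta,0)+\tfrac12m_2\,\partial_t^2\Psi(\vartheta,0)\prec h^4+\varepsilon_n .$$
Here $\Psi(\vartheta,0)=-H\Delta+O(\|\Delta\|^2)$ and $\Delta\prec h$. As $\varepsilon_n\prec h^2$, it follows first that $\Delta\prec h^2$, and then that
$$\Delta=\tfrac12m_2B_2+O_\prec(h^4+\varepsilon_n).\tag{14}$$

It remains to evaluate $m_2=\mathcal V+O_\prec(h^4)$. The expectation $\mathbb E\psi_\tau'(U)$ is the integral against $\nu$ of the density of $u(\bar\theta)$. Since $\bar\theta-\theta^*\prec h^2$, it equals $f_0+O_\prec(h^2)$. In the same way, $\mathbb E\psi_\tau(U)=\pi_0+O_\prec(h^2)$. The measure $d\psi_\tau^2$ has mass one and mean $c_kh+2\tau/3$, so
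$$\mathbb E\psi_\tau^2(U)=\pi_0-f_0c_kh+O_\prec(h^2).$$
Substitution in (3) and (4) gives
$$\tau=r^2/f_0+O_\prec(h^4+\varepsilon_n),\qquad s^2=\sigma^2-c_k\tau h+O_\prec(h^4+\varepsilon_n).\tag{15}$$
The terms $c_k\tau h$ in (13) and (15) cancel, leaving
$$m_2=\mu_2h^2+\sigma^2+O_\prec(h^4+\varepsilon_n).\tag{16}$$
Combining (1) with (14)–(16) proves (5).

The summands of $v^T\xi_n$ have bounded third moments and variance bounded below, so the central limit theorem applies. Lemma 14 shows that the denominator of $T_v$ is consistent. For convolution, the bias terms in (5) are $O(h^2+r^2)$. They have exactly this order when $v^T\theta^*=0$ and $|v^TB_2|\ge c$. The corollary follows. ■

### B.3 Proof of Theorem 9

Let $\tilde\theta$ minimise the loss subject to $\theta_2=0$. Its first-order condition supplies weights $\alpha_i\in[0,1]$ with $\sum_i\alpha_iZ_{ij}=0$ for $j\ne2$. For $h>0$ these are $\bar K(u_i(\tilde\theta)/h)$, and for $h=0$ they are subgradients. We choose $\tilde\theta$ and the weights without reference to the second feature.

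Put $S=\mathbb P_n\alpha Z_2$. At $\tilde\theta$, the unrestricted loss has a subgradient whose only non-zero entry is $-S$, in position 2. By convexity, $S>0$ implies $\hat\theta_2\ge0$. With $\beta_i=\alpha_i-\mathbb 1\{u_i^*>0\}$ and $D=\mathbb P_n|u^*\beta|$,
$$S=\big[\mathbb P_n\alpha W_0+\mathbb P_n\{\chi(u^*)-u^*_+\}\big]+D-\mathbb P_n(1-\alpha)\chi(u^*).\tag{17}$$

*The bracket.* The consistency argument in C.2 needs only that the loss is within $Ch$ of the hinge loss. It gives $\|\tilde\theta-\theta^*\|^2\prec h+r$, and hence $\mathbb P_n\alpha^2\to\pi_0$ in probability. The variables $W_{0i}$ are independent of the weights and of the $u_i^*$. Thus $\sqrt n$ times the bracket has a non-degenerate centred normal limit.

*The last term.* By a union bound, with probability tending to one every set of $l$ rows of the design has squared operator norm at most $C(d+l\log n)$. If $l$ indices have $|Z_i^T(\tilde\theta-\theta^*)|>1/2$, then
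$$l/4\le C(d+l\log n)\|\tilde\theta-\theta^*\|^2,$$
so $l=o_P(d)$. Every other index with $\chi(u_i^*)\ne0$ has $u_i(\tilde\theta)\ge1/2$. For these indices, $1-\alpha_i\le1-\bar K\{1/(2h)\}=o(h^2)$, because $K$ has finite variance, and $1-\alpha_i=0$ if $h=0$. The last term of (17) is therefore $o_P(r^2+h^2)$.

*A lower bound for $D$.* Let $y=\mathbb P_nW\mathbb 1\{u^*>0\}$, so that $\|y\|/r\to\sqrt{\pi_0}$ in probability. Put $g_i=W_i^Ty/\|y\|$. The first-order condition gives $\|y\|=-\mathbb P_ng\beta$.

Conditionally on the $u_i^*$, split the Gaussian matrix $(W_i)$ into its projection on the vector $(\mathbb 1\{u_i^*>0\})_i$ and the independent remainder. This shows that $g_i=g_i'+o_P(1)$ uniformly in $i$, where the $g_i'$ are independent standard normal variables, independent of the $u_i^*$. Since $|\beta_i|\le1$, for any $\lambda>0$,
$$|g_i\beta_i|\le\frac{|u_i^*\beta_i|}{\lambda r}+|g_i|\,\mathbb 1\{|u_i^*|\le\lambda r|g_i|\}.$$
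Bound $|g_i|$ by $|g_i'|+1$. By Chebyshev's inequality, the last term has average at most $C\lambda r$ with probability tending to one. Thus $D\ge\lambda r(\|y\|-C\lambda r)\ge cr^2$ for small fixed $\lambda$.

If $h\ge r$, then also $D\ge ch^2$. To see this, apply (18) below to a Lipschitz minorant of a small interval. It shows that at least $c_1nh$ indices have $\alpha_i\in[1/4,3/4]$, and hence $|\beta_i|\ge1/4$. For small $c_2$, at most $c_1nh/2$ indices have $|u_i^*|\le c_2h$.

The last two terms of (17) therefore sum to at least $cr^2$ with probability tending to one. Since $\sqrt n\,r^2\ge p/\sqrt n$, the theorem follows. ■

### B.4 Proof of Theorem 10

For the pilot fit, Theorem 6 and B.2 give
$$\hat\tau=r^2/f_0+O_\prec(r^4+\varepsilon_n),\qquad \hat\pi=\pi_0+O_\prec(r^2+n^{-1/2}).$$
Hence $\kappa_2\hat h^2=\sigma^2+O_\prec(r^4+\varepsilon_n)$. Representation (5) holds simultaneously for all multiples of $1/n$ in $[cr,Cr]$, and so at $\hat h$. Its third term is then $O_\prec(r^4+\varepsilon_n)$. Division by $1-\hat\tau/2$ removes the second term to the same accuracy. Finally, $\sqrt n\,r^4=O(n^{-2\gamma})$ when $p\le n^{3/4-\gamma}$, and normality follows as in B.2. ■

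### B.5 Proof of Proposition 11

Here $\varepsilon_n/r^4$ is polynomially small. If $|m_2|>h^3$, then (14) gives $|v_2^T\Delta|\ge ch^3\ge r^4$.

Otherwise, (16) forces $h\asymp r$. Carrying the expansion in B.2 one term further gives
$$\Delta=\tfrac12m_2B_2+\tfrac1{24}m_4B_4+O_\prec(h^5+\varepsilon_n).$$
Convolution with a normal law does not change the fourth cumulant, so
$$m_4-3m_2^2=(\mu_4-3\mu_2^2)h^4+O_\prec(h^5)=-3(\kappa_4+\kappa_2^2)h^4+O_\prec(h^5).$$
Thus $|v_4^T\Delta|\ge cr^4$. In both cases $v_j^T\bar\theta=(1-\tau/2)v_j^T\Delta$. Since $r^4\ge cn^{-1/2}$, equation (1) completes the proof. ■

### B.6 Proof of Theorem 12

The losses (7) satisfy Assumption 5 uniformly, with $h=a$. For each pair $(a,t)$ let $R=|\tau-t|+|s^2-a^2|$. Now $d\psi_\tau$ is the image of $k(x)dx$ under $x\mapsto ax+(\tau-t)\bar k(x)$. Consequently, if $J'$ is bounded and Lipschitz,
$$\int J\,d\nu=\int\mathbb EJ\{a(x+N)\}\,k(x)\,dx+O(R).$$
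Take $J=\Psi(\bar\theta,\cdot)$ and use the vanishing moments. Equation (2) then gives
$$\bar\theta-\theta^*\prec R+r^m+\varepsilon_n .$$
The same comparison, applied to the density of $u(\bar\theta)$ and to the measure $d\psi_\tau^2$, gives
$$\mathbb E\psi_\tau'(U)=f_0+O_\prec(R+r^{m-1}+\varepsilon_n),\qquad \mathbb E\psi_\tau^2(U)=\pi(a)+O_\prec(R+r^m+\varepsilon_n).$$
Here $\pi(a)=\mathbb E\bar k^2(u^*/a+N)$ is Lipschitz, with $\pi(0+)=\pi_0$.

By continuity, some $a\asymp r$ solves $f_0^2a^2=r^2\pi(a)$. At the grid point nearest to $(a,r^2/f_0)$, equations (3) and (4) yield $R\prec r^2(R+r^{m-1})+\varepsilon_n$. Hence $R\prec r^m+\varepsilon_n$ at that point.

By Theorem 6, the selection criterion is within $O_\prec(\varepsilon_n)$ of $R$ over the whole grid. The selected pair therefore obeys the same bound, and (1) gives the result. ■

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Lemma 13

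Apply Assumption 4 to the identity
$$g\,\partial_\zeta^jF=\sum_{l=0}^j(-1)^l\binom jl\partial_\zeta^{j-l}(F\,\partial_\zeta^lg),\qquad F=\varphi(u(\theta)).$$
This gives (8), with $g_j=\sum_l(-1)^l\binom jl\Lambda_{j-l}\partial_\zeta^lg$ and $\Lambda_0=1$. Hölder's inequality bounds $\mathbb E|g_j|^{3/2}$.

Differentiation in $\theta$ adds a linear factor to $g$. So (8) bounds all directional derivatives of $\mathbb E\,g\varphi(u(\theta)-t)$ up to order $m$ by $C\|\varphi\|_\infty$. Letting $\varphi$ tend to an indicator proves the second claim. For (9), use $j=1$, $\varphi'=\omega_h$, the Cauchy–Schwarz inequality and the sub-Gaussian moment bounds.

Since $Z^T\theta^*=1$ on the margin, $f_0=\theta^{*T}H\theta^*\ge c/\|\zeta\|^2$. The density of $u^*$ weighted by $(v^TZ)^2$ is Lipschitz and equals $v^THv$ at zero. Integrating it over a short interval gives $v^TVv\ge c$, and likewise $\pi_0\ge c$. The upper bounds are immediate. ■

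### C.2 Proof of Lemma 14

Let $|\varphi|\le C\omega_h$, with Lipschitz constant at most $n^C$. By (9), both $\varphi(u(\theta))$ and $(v^TZ)^2\varphi(u(\theta))$ satisfy Bernstein's moment condition with variance and scale $C/h$. Take nets for $\theta$ and $v$ of cardinality $n^{Cd}$, and use $\|Z_i\|\prec\sqrt d$ between net points. This gives
$$\sup_\Theta\Big\{|(\mathbb P_n-\mathbb E)\varphi(u(\theta))|+\|(\mathbb P_n-\mathbb E)ZZ^T\varphi(u(\theta))\|\Big\}\prec r/\sqrt h\prec\sqrt h.\tag{18}$$
For bounded $\varphi$ the same argument gives $O_\prec(r)$. By Lemma 13, $\mathbb EZZ^T\psi'(u(\theta))$ and $\mathbb EZZ^T\psi^2(u(\theta))$ are within $C(h+\|\theta-\theta^*\|)$ of $H$ and $V$ respectively. This proves (10) when $\Theta$ is small enough.

On $\Theta$, $L(\theta)-L(\theta^*)\ge c\|\theta-\theta^*\|^2$. The empirical hinge loss is convex, and a net argument shows that it is within $O_\prec(r)$ of $L$ on $\Theta$. Up to an additive constant, $|\rho(x)-x_+|\le Ch$. Hence every $\theta\in\mathbb R^d$ whose smoothed empirical loss does not exceed that of $\theta^*$ satisfies $\|\theta-\theta^*\|^2\prec h+r$.

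The global minimiser is thus interior to $\Theta$ and unique. Strong convexity gives $\|\hat\theta-\theta^*\|\le C\|\mathbb P_nZ\psi(u^*)\|\prec h$, and the bounds for $\hat H$ and $\hat V$ follow. The argument is unchanged with $n-1$ observations. ■

### C.3 Proof of Lemma 15

Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$. The martingale differences of $S$ satisfy
$$(\mathbb E_i-\mathbb E_{i-1})S=(\mathbb E_i-\mathbb E_{i-1})(S-S_{(i)})\prec b(Z_i)+\mathbb Eb .$$
By Bernstein's inequality, $\sum_ib(Z_i)^2\prec n\mathbb Eb^2+\|b\|_\infty^2$. Burkholder's inequality, applied for every moment, gives the claim. ■

### C.4 Proof of Lemma 16

Suppose that $\max_{j\ne i}|Z_j^T\delta|\le x\le h$. Since $|\psi''|\le C\omega_h/h$, (10) shows that the leave-one-out Hessian changes by at most $Cx/h$ between $\hat\theta_{(i)}$ and $\hat\theta_{(i)}+\delta$.

Take $\delta=\alpha_iG_iZ_i/n$. The weight $\alpha_i$ is bounded and $G_iZ_j$ is independent of $Z_i$, so both $\|\delta\|$ and $\max_{j\ne i}|Z_j^T\delta|$ are $O_\prec(\varepsilon_n)$. The leave-one-out gradient at $\hat\theta_{(i)}+\delta$ is therefore $\alpha_iZ_i/n+O_\prec(\varepsilon_n^2/h)$. At $\hat\theta$ it is exactly $\alpha_iZ_i/n$. Strong convexity gives $\delta_i-\delta\prec\varepsilon_n^2/h\prec r/n$. This proves the first claim and (11). In particular, $Z_j^T\delta_i\prec\varepsilon_n$ for $j\ne i$.

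Next we show that $\operatorname{tr}\hat H^{-1}$ concentrates. Write
$$\hat H-G_i^{-1}=n^{-1}\psi'(\hat u_i)Z_iZ_i^T+E_i,\qquad \|E_i\|\prec\varepsilon_n/h .$$
The first term has nuclear norm $O_\prec(r)$, and $E_i$ has Frobenius norm $O_\prec(r)$. The resolvent expansion to second order gives
$$\operatorname{tr}\hat H^{-1}-\operatorname{tr}G_i=-\operatorname{tr}(G_i^2E_i)+O_\prec(r).$$
Taylor expansion of $\psi'$ gives
$$\operatorname{tr}(G_i^2E_i)=-y^T\delta_i+O_\prec(d\varepsilon_n^2/h^2),\qquad y=\frac1n\sum_{j\ne i}\psi''(u_j(\hat\theta_{(i)}))\,\|G_iZ_j\|^2Z_j .$$
By (10) and the Cauchy–Schwarz inequality, $y\prec d/h$. Since $y$ does not involve $Z_i$, (11) shows that the trace difference is $O_\prec(r)$. Lemma 15 now gives $\operatorname{tr}G_i=n\tau+O_\prec(\sqrt d)$.

By Assumption 3, $Z_i^TG_iZ_i/n=\tau+O_\prec(\varepsilon_n)$. Multiplying the expansion of $\delta_i$ by $Z_i^T$ proves the first part of (12). The second part follows from the Sherman–Morrison formula, which gives $\hat\tau_i=Z_i^T(G_i^{-1}+E_i)^{-1}Z_i/n$. ■

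### C.5 Proof of Lemma 17

By (11) and Lemma 15, $v^TM\prec n^{-1/2}$, and hence $M\prec r$. Omitting observation $i$ changes $\|M\|^2$ by
$$2(\hat\theta_{(i)}-\bar\theta)^T\delta_i+\|\delta_i\|^2\prec r/n .$$
Thus $\|M\|^2=s^2+O_\prec(\varepsilon_n)$.

Let $M_i=\mathbb E_iM$, $D_i=M_i-M_{i-1}=(\mathbb E_i-\mathbb E_{i-1})\delta_i$ and $C_i=\mathbb E_{i-1}D_iD_i^T$. By (11), $y^TD_i\prec\|y\|/n$ whenever $y$ is determined by $Z_1,\dots,Z_{i-1}$. Taking $y$ to be a leading eigenvector of $C_i$ gives $\|C_i\|\prec n^{-2}$.

The martingale $\|M_i\|^2-\sum_{j\le i}\operatorname{tr}C_j$ has increments
$$2M_{i-1}^TD_i+\|D_i\|^2-\operatorname{tr}C_i\prec r/n .$$
By Burkholder's inequality, $\sum_i\operatorname{tr}C_i=\|M\|^2+O_\prec(\varepsilon_n)$.

Given $Z$, the scalar martingale $Z^TM_i$ has predictable variation $Q_i=\sum_{j\le i}Z^TC_jZ$. Assumption 3 and the preceding bounds give
$$Q_n=s^2+O_\prec(\varepsilon_n),\qquad Z^TD_i\prec\varepsilon_n .$$

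We finish by Lindeberg's method for martingales (see Bolthausen, 1982), with all expectations conditional on $Z$. Let $w(x,t)=\mathbb EF(x+\sqrt tN)$, and let $l$ be the last index with $Q_l\le s^2$. It is a stopping time because $Q$ is predictable. Matching two conditional moments at each step gives
$$\big|\mathbb Ew(Z^TM_l,s^2-Q_l)-w(0,s^2)\big|\le C\|F'''\|_\infty\sum_i\mathbb E|Z^TD_i|^3 .$$
The sum is $O_\prec(n\varepsilon_n^3)=O_\prec(r^2\varepsilon_n)$.

Replacing $w(Z^TM_l,s^2-Q_l)$ by $F(Z^TM_l)$, and then by $F(Z^TM)$, changes the expectation by at most
$$\|F''\|_\infty\,\mathbb E\{(s^2-Q_l)+(Q_n-Q_l)\}.$$
Each of these two differences is at most $|Q_n-s^2|+\max_i(Q_i-Q_{i-1})\prec\varepsilon_n$. None of the bounding factors depends on $F$. ■

### C.6 Proof of Lemma 18

The ratio $\varepsilon_n/h$ is polynomially small. By (9), perturbing the argument of $\varphi$ by $O_\prec(\varepsilon_n)$ therefore changes the expectation by $O_\prec(\varepsilon_n)$. Using (12), we may replace $\hat u_i+\tau\alpha_i$ by $u_i(\hat\theta_{(i)})$. We may then replace $Z_i$ by an independent $Z$. Finally we may replace $\hat\theta_{(i)}$ by $\hat\theta$, since $Z^T\delta_i\prec\varepsilon_n$. It remains to evaluate $\mathbb E\,g(Z)\varphi(u(\hat\theta))$.

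Let $F''=\varphi$ with $F(0)=F'(0)=0$. By (8), for fixed $\theta$ and $x$,
$$\mathbb E\,g\,\varphi(u(\theta)+x)=(\zeta^T\theta)^{-2}J(\theta,x),\qquad J(\theta,x)=\mathbb E\,g_2F(u(\theta)+x).\tag{19}$$
The function $J(\cdot,0)$ is bounded and Lipschitz on $\Theta$. The variable $\zeta^TM$ is centred and $O_\prec(n^{-1/2})$, while $J(\hat\theta,0)-J(\bar\theta,0)\prec r$. Expanding the prefactor about $\bar\theta$ therefore gives
$$\mathbb E\{(\zeta^T\hat\theta)^{-2}J(\hat\theta,0)\}=(\zeta^T\bar\theta)^{-2}\,\mathbb EJ(\hat\theta,0)+O_\prec(\varepsilon_n).$$

Apply Lemma 17 to $x\mapsto F(u(\bar\theta)-x)$, multiply by $g_2$, and use Hölder's inequality. This gives
$$\mathbb EJ(\hat\theta,0)=\mathbb EJ(\bar\theta,sN)+O_\prec\{\varepsilon_n(1+r^2/h)\}.$$
A second use of (19), with $\theta=\bar\theta$ and $x=sN$, completes the proof. ■
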